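\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Distributed Adaptive Classification with Unreliable Machines:\\ Algorithm and Computational Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed nearest neighbor classifiers are usually analyzed when all machines sample the target distribution. We suppose that only $s$ of the $m$ machines, with unknown identities, are guaranteed to do so. The others have the same Bayes classifier but otherwise arbitrary label noise. We determine the best exponent of the excess risk that can be attained in polynomial time. The upper bound is achieved by a tuning-free classifier that learns which machines to trust from the regions it has failed to classify. The matching lower bound assumes the $k$-part bipartite planted clique conjecture. It holds whenever the margin exponent is at most one or $s=o(\sqrt m)$, including a range where detecting the signal is easy. Computation is a real constraint even on the line. For a Lipschitz regression function, $n$ observations per machine, $s=n$ and $m=n^2$, one reliable machine gives the rate $n^{-1/3}$, the optimal polynomial-time rate is $n^{-2/5}$, and exhaustive search achieves $n^{-1/2}$.
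\end{abstract}

\noindent\textbf{Keywords:} Distributed Learning, Adaptive Classification, Label Noise, Computational Lower Bound

\section{Introduction}

A nearest neighbor (NN) classifier labels a query by a vote among nearby observations. Let $(X,Y)\sim P$, with $X\in[0,1]^d$ and $Y\in\{0,1\}$. Write $\eta(x)=\pr(Y=1\mid X=x)$ and $g=2\eta-1$. The Bayes classifier is $f^*=\ind(g\ge0)$, and the regret of a trained classifier $\widehat f$ is
\[
\mcR(\widehat f)=\pr(\widehat f(X)\ne Y)-\pr(f^*(X)\ne Y)=\ev\big[|g(X)|\,\ind(\widehat f(X)\ne f^*(X))\big].
\]

When the data come from $m$ sites, an adaptive classifier has two choices to make: how far from the query to look, and which sites to listen to. The first involves few candidates. The second involves $2^m$, and it matters as soon as some sites label less carefully than others. This paper asks how well the two choices can be made together in polynomial time.

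\medskip
\noindent\textbf{Notation:} Each machine holds $n$ observations, $N=mn$, and $L=\log N$. Limits are taken as $n\to\infty$, with $m$ bounded by a fixed power of $n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letter $C$ involve constants that depend only on this power and on the parameters of Assumptions \ref{A1}--\ref{A3}. We write $\vee$ and $\wedge$ for maximum and minimum, $\|\cdot\|$ for the Euclidean or operator norm, $\one_T$ for the indicator vector of a set $T$, and $\one$ for the vector of ones.

\subsection{Related Work}

With smoothness $\beta$ and margin exponent $\alpha$, the minimax regret from $N$ identically distributed observations is $N^{-\beta(1+\alpha)/(2\beta+d)}$ \citep{AT}. \citet{QDC} and \citet{RK} attain it with distributed NN rules. \citet{CW} and \citet{BDFM} choose the number of neighbors from the data, by enlarging the neighborhood until the vote is significant. Our starting point is the paper of \citet{LXS}, who bring this rule to a growing number of identically distributed machines. They obtain the minimax rate up to a logarithm when, for equal sizes, $m$ is polynomially smaller than $N^{2\beta/(2\beta+d)}$. They tie the local numbers of neighbors together, because a separate choice on each machine gives exponentially many candidates. Their rule therefore cannot discard a noisy machine.

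Sources that share a Bayes classifier but differ in their noise are treated by \citet{CW} and \citet{LLS} for fixed $m$. The adaptive bound of \citet{ACC} deteriorates as $m$ grows. For VC classes, \citet{HK} and \citet{HX} show that adaptation to unknown source quality can be statistically impossible when there are exponentially many sources. These works do not address computational limits.

Reductions from planted clique are known for sparse principal components and submatrix detection \citep{BR,MW,BBH,BB}. We borrow from them the conversion of bits into Gaussian variables and the use of random linear maps to spread a sparse signal. Such reductions typically prove that a signal cannot be detected. Part of our range has a signal that is easy to detect and must be shown hard to recover. For planted subgraphs, a gap of this kind was conjectured by \citet{CX}, proved for low-degree polynomials by \citet{SW}, and first obtained by reduction by \citet{BJ}.

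\subsection{Our Contribution}

Suppose that at least $s$ machines sample $P$, and put $\rho=1\vee(s/\sqrt m)$. Define
\begin{equation}\label{eq:rates}
\delta_0=(sn)^{-\frac{\beta}{2\beta+d}},\quad
\delta_1=(\rho^2n)^{-\frac{\beta}{2\beta+d}},\quad
\delta_2=(\rho n)^{-\frac{2\beta}{4\beta+d+\alpha\beta}},\quad
\delta_{\rm P}=\delta_0\vee(\delta_1\wedge\delta_2).
\end{equation}
Here $\delta_0^{1+\alpha}$ is the rate of an oracle that knows the reliable machines, and $\delta_1^{1+\alpha}$ corresponds to the better of using one reliable machine and pooling all machines. We show that $\delta_{\rm P}^{1+\alpha}$ is the optimal polynomial-time rate.

\textbf{(1) An efficient adaptive classifier.} Theorem \ref{thm:upper} attains $\delta_{\rm P}^{1+\alpha}$ up to logarithms, without knowledge of $\alpha$, $\beta$ or $s$. The noise of every unreliable machine may vary arbitrarily over the feature space.

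\textbf{(2) A matching computational lower bound.} Under a published planted clique conjecture, Theorem \ref{thm:lower} shows that no polynomial-time classifier has a better exponent. The main new tool is an iterated centering argument. It makes the reduction tight also in the range where detection is easy.

As a benchmark, Theorem \ref{thm:exh} shows that exhaustive search can be polynomially more accurate, so the barrier at $\delta_2$ is caused by computation.

Section \ref{sec:alg} describes the classifier, Section \ref{sec:theory} states the results, and Section \ref{sec:num} compares the exponents in an example. The Appendix contains the proofs.

\section{Distributed Adaptive Classifier with Machine Selection}\label{sec:alg}

Machine $j$ holds $n$ independent observations from a distribution $P_j$, and the machines are independent. We use grid cells as neighborhoods, so that different locations use disjoint data.

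For each $h\in\{1,1/2,1/4,\ldots\}$ with $nh^d\ge L^2$, take the $2^d$ grids of half-open cubes of side $h$ obtained by shifting the standard grid by a vector in $\{0,h/2\}^d$. Put $k=\lfloor nh^d/(3L)\rfloor$. A cell $c$ is \emph{active} if every machine has at least $3k$ observations in it. A grid has at most $n$ active cells.

Machine $j$ divides its first $3k$ observations in an active cell into three consecutive batches of size $k$, and reports
\[
Z^r_{jc}=k^{-1/2}\sum_{\text{batch }r}(2Y-1),\qquad r=0,1,2 .
\]
Write $Z^r_c=(Z^r_{1c},\ldots,Z^r_{mc})^\top$. Batch $0$ is used to label the cell. The other two are used to learn about the machines.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Treat each grid separately. Start with an empty set $U$ of undecided cells, and visit the active cells in a fixed order. At cell $c$:
\begin{enumerate}
\item Form the following list of nonnegative weight vectors in $\mathbb R^m$.
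\begin{enumerate}
\item[(W1)] The coordinate vectors and $\one$.
\item[(W2)] The indicators of the sets $\{j:A_{ij}>y\}$, for all $i\le m$ and $y\in\mathbb R$, where $A_{ij}=\sum_{c'\in U}Z^1_{ic'}Z^2_{jc'}$.
\item[(W3)] The positive and negative parts of $\sum_{c'\in U}v_{c'}Z^1_{c'}$, for each $v$ in an orthonormal eigenbasis of $H$. Here $H$ is the Gram matrix of $(Z^1_{c'})_{c'\in U}$ with its diagonal set to zero.
\end{enumerate}
\item If some $w$ in the list satisfies $|\ip{w}{Z^0_c}|>L\|w\|$, take the first such $w$ and give $c$ the label $\ind(\ip{w}{Z^0_c}>0)$. Otherwise add $c$ to $U$.
\end{enumerate}
\textbf{Output:} $\widehat f(x)$ is the label of a smallest labeled cell containing $x$, and is $1$ if there is none.
\smallskip\hrule\bigskip

The list has $O(m^2+n)$ members, so the algorithm runs in polynomial time. The output rule is the stopping rule of \citet{CW} and \citet{BDFM}: use the first neighborhood whose vote is significant. Step (W2) applies the same principle to machines. It ranks them by their agreement with machine $i$ and tries every initial segment of the ranking. Agreement scores and spectral weights are also standard in crowdsourcing \citep{KOS}.

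The idea of the algorithm is as follows. All machines favor the same label, so nonnegative weights are safe in any cell on which $f^*$ is constant. The only danger is that too many cells stay undecided. But each undecided cell in which the reliable machines see a signal increases their mutual agreement. Once enough such cells have accumulated, the list must contain useful weights.

\section{Asymptotic Properties}\label{sec:theory}

\subsection{Technical Assumptions}

\begin{Assumption}[Strong density]\label{A1}
The marginal of $X$ has support $\Omega\subset[0,1]^d$ and a density between $c_0$ and $1/c_0$ on $\Omega$. Also, $\vol(\Omega\cap B(x,r))\ge c_0\vol(B(x,r))$ for all $x\in\Omega$ and $0<r<r_0$.
\end{Assumption}

\begin{Assumption}[Smoothness]\label{A2}
For some $\beta\in(0,1]$, we have $|g(x)-g(x')|\le C_\beta\|x-x'\|^\beta$ on $\Omega$.
\end{Assumption}

\begin{Assumption}[Margin]\label{A3}
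For some $\alpha\in[0,d/\beta]$, we have $\pr(|g(X)|<t)\le C_\alpha t^\alpha$ for $0<t\le1$.
\end{Assumption}

\begin{Assumption}[Unreliable machines]\label{A4}
The marginal of every $P_j$ satisfies Assumption \ref{A1} with the same $\Omega$. The function $g_j(x)=\ev_{P_j}(2Y-1\mid X=x)$ satisfies $g_jg\ge0$ on $\Omega$. There is an unknown set $S$ of $s\ge1$ machines such that $P_j=P$ for $j\in S$.
\end{Assumption}

Assumptions \ref{A1}--\ref{A3} concern the target $P$ and are those of \citet{LXS}. Their equal-size model is the case $s=m$ of Assumption \ref{A4}. For $j\notin S$, the function $g_j$ need not be continuous, and it may vanish on any set.

We also assume $s\le n^{2\beta/d}$, or equivalently $s\le(sn)^{2\beta/(2\beta+d)}$. This is their limit on the number of machines, imposed only on the reliable ones. It gives $\delta_0\ge n^{-\beta/d}$.

\subsection{Theoretical Results for Algorithm 1}

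\begin{theorem}\label{thm:upper}
Under Assumptions \ref{A1}--\ref{A4} and $s\le n^{2\beta/d}$, Algorithm 1 satisfies
\[
\mcR(\widehat f)\lesssim\big(\delta_{\rm P}\log^3N\big)^{1+\alpha}.
\]
\end{theorem}

In particular, the oracle rate is attained up to logarithms if in addition $s\le n^{(d-\alpha\beta)/(4\beta+d+\alpha\beta)}$, even when the reliable machines form a polynomially small fraction of all machines.

The proof rests on a bound for the signal left in undecided cells. Call a cell \emph{pure} if $g$ is positive throughout $c\cap\Omega$ or negative throughout $c\cap\Omega$. Let $\theta_c=\sqrt k\,\ev_P(2Y-1\mid X\in c)$. We say that an event is \emph{overwhelming} if its complement has probability $O(N^{-a})$ for every fixed $a$, uniformly over the model.

\begin{lemma}\label{lem:energy}
Fix a grid, let $U$ be its final set of undecided cells, and put $M=|U|$. On an overwhelming event,
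\[
\sum_{c\in U,\ c\text{ pure}}\theta_c^2\lesssim L^4\Big(\frac Ms+\frac{\sqrt M}{\rho}\Big).
\]
\end{lemma}

The two terms on the right produce $\delta_0$ and $\delta_2$. The lemma does not say that $S$ is recovered. That would be impossible, since other machines may imitate $P$ on most of $\Omega$.

\subsection{Theoretical Results for All Polynomial-Time Classifiers}

Consider an $n_1\times n_2$ matrix of signs whose rows are divided into $\kappa_1$ known blocks of equal size. Under $H_0$, the entries are independent and uniform. Under $H_1$, choose a set $T_1$ containing one uniformly random row from each block, and a uniformly random set $T_2$ of $\kappa_2$ columns. Then change all entries in $T_1\times T_2$ to $+1$.

\begin{conjecture}[$k$-part bipartite planted clique; \citealp{BB}, Conjecture 2.3]\label{conj}
Suppose $n_1$ and $n_2$ are polynomially related, $\kappa_1=o(\sqrt{n_1})$, and $\kappa_2=o(\sqrt{n_2})$. Then no randomized polynomial-time test has both error probabilities tending to zero.
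\end{conjecture}

As is customary for such reductions, algorithms may use real arithmetic, standard matrix decompositions, and uniform and Gaussian random variables. A classifier is polynomial-time if both training and evaluation at a point take polynomial time.

\begin{theorem}\label{thm:lower}
Assume Conjecture \ref{conj}. Let $m=\lfloor n^{\gamma_1}\rfloor$ and $s=\lfloor n^{\gamma_2}\rfloor$, with $0\le\gamma_2\le\gamma_1\wedge(2\beta/d)$. Suppose $\alpha\beta<d$, and either $\alpha\le1$ or $\gamma_2<\gamma_1/2$. There are constants $c_0,r_0,C_\beta,C_\alpha$, depending only on $d$, with the following property. For every $\epsilon>0$, no randomized polynomial-time classifier satisfies
\[
\sup\mcR(\widehat f)=O\big(n^{-\epsilon}\delta_{\rm P}^{1+\alpha}\big),
\]
where the supremum is over all $(P,P_1,\ldots,P_m)$ obeying Assumptions \ref{A1}--\ref{A4}.
\end{theorem}

The classifier in this theorem may see all the raw data and may know $\alpha$, $\beta$ and $s$. The core of the proof is the following statement about Gaussian matrices.

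\begin{lemma}\label{lem:gauss}
Assume Conjecture \ref{conj}. Let $m$ and $K$ be bounded by a power of $n$, and suppose that for some $\tau>0$,
\begin{equation}\label{eq:hard}
K\ge n^\tau,\qquad s\mu^2\ge1,\qquad \rho^2\mu^2\le n^{-\tau},\qquad \rho^2\mu^4K\le n^{-\tau}.
\end{equation}
Let $Z=\mu u\sigma^\top+\Xi$, where $\Xi$ is an $m\times K$ standard Gaussian matrix independent of $\sigma$. Suppose that either (a) $\sigma\sim N(0,I_K)$, or (b) $\sigma$ is uniform on $\{\pm1\}^K$ and $s=o(\sqrt m)$. Then no polynomial-time algorithm maps $Z$ to $\widehat\sigma\in\{\pm1\}^K$ so that
\[
\pr\big(\ip{\widehat\sigma}{\sigma}\ge K/2\big)\to1
\]
uniformly over $u\in\{0,1\}^m$ with at least $s$ ones.
\end{lemma}

When $s\gg\sqrt m$, condition \eqref{eq:hard} allows $\rho^4\mu^4K\to\infty$. The variance of the column sums then distinguishes $Z$ from pure noise, so part (a) cannot be deduced from hardness of detecting $Z$ against noise. Instead, our reduction simulates the column sums itself. This tilts the conditional law of $\sigma$, which makes one combination of columns informative about $u$. We simulate that combination too, and repeat. The remaining tilt shrinks by a power of $n$ in each round. After a bounded number of rounds, only a centered problem remains, and that problem can be generated from planted clique. Revealing a Gaussian matrix one direction at a time is an idea familiar from \citet{Bol}.

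The last theorem shows what unlimited computation can do.

\begin{theorem}\label{thm:exh}
Let $\delta_3=n^{-1/(2+\alpha)}$ and $\delta_{\rm E}=\delta_0\vee(\delta_1\wedge\delta_3)$. Under the conditions of Theorem \ref{thm:upper}, an exponential-time variant of Algorithm 1 has regret $\lesssim(\delta_{\rm E}\log^3N)^{1+\alpha}$.
\end{theorem}

The three scales satisfy
\[
\delta_2^{\,4+\alpha+d/\beta}=\delta_1^{\,2+d/\beta}\,\delta_3^{\,2+\alpha}.
\]
Thus the polynomial-time barrier is a weighted geometric mean of the scales for simple pooling and for exhaustive search. For $s\le\sqrt m$, each of $\delta_1,\delta_2,\delta_3$ has the form $n^{-1/(2+\omega)}$, with $\omega$ equal to $d/\beta$, $(d/\beta+\alpha)/2$ and $\alpha$, respectively. In this sense, polynomial time removes half of the excess dimension that exhaustive search removes.

\section{Numerical Illustration}\label{sec:num}

Take $d=\beta=1$, $\alpha=0$ and $m=n^2$. The table gives the exponent $e$ in the regret bound $n^{-e}$. The entries are computed from the formulas above; they are not simulation results.

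\begin{center}
\begin{tabular}{lcccccc}
\toprule
Number $s$ of reliable machines & $n^{1/5}$ & $n^{1/2}$ & $n$ & $n^{9/8}$ & $n^{3/2}$ & $n^2$\\
\midrule
One machine or pooling ($\delta_1$) & $1/3$ & $1/3$ & $1/3$ & $5/12$ & $2/3$ & $1$\\
Optimal in polynomial time ($\delta_{\rm P}$) & $2/5$ & $2/5$ & $2/5$ & $9/20$ & $2/3$ & $1$\\
Exhaustive search ($\delta_{\rm E}$) & $2/5$ & $1/2$ & $1/2$ & $1/2$ & $2/3$ & $1$\\
Oracle ($\delta_0$) & $2/5$ & $1/2$ & $2/3$ & $17/24$ & $5/6$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

At $s=n^{1/2}$, not knowing the reliable machines costs only logarithms statistically, but costs a power of $n$ in polynomial time. Between $s=n^{1/5}$ and $s=n$, additional reliable machines do not improve the exponent of any efficient classifier.

\section{Conclusion}

We have identified the optimal polynomial-time exponent for distributed classification with an unknown set of reliable machines. The upper bound is unconditional and the lower bound rests on Conjecture \ref{conj}. The lower bound does not cover $\alpha\beta=d$, or the case in which both $\alpha>1$ and $s\gtrsim\sqrt m$. We have not optimized the logarithmic factors, and the optimal rate for unequal sub-sample sizes remains open.

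\appendix
\section{Mathematical Proofs}

Throughout, $n$ is sufficiently large.

\subsection{Preliminary Lemmas}

Fix a grid and condition on the cell containing each observation. The active cells are then fixed, and the variables $Z^r_{jc}$ are independent. Their means are $\Theta_{jc}=\sqrt k\,\ev_{P_j}(2Y-1\mid X\in c)$, so $\Theta_{jc}=\theta_c$ for $j\in S$. By Hoeffding's lemma, each $\xi=Z^r_{jc}-\Theta_{jc}$ is $1$-sub-Gaussian, meaning that $\ev e^{y\xi}\le e^{y^2/2}$ for all $y$. Write $\Theta_c=(\Theta_{1c},\ldots,\Theta_{mc})^\top$.

\begin{lemma}\label{lem:test}
The following hold on an overwhelming event.
\begin{enumerate}
\item[(a)] Every labeled pure cell receives its Bayes label.
\item[(b)] If $c$ is undecided and $w$ is in the list at $c$, then $|\ip{w}{\Theta_c}|\le2L\|w\|$ and $|\ip{w}{Z^r_c}|\le3L\|w\|$ for $r=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The list at $c$ depends only on earlier cells. Hence each inequality $|\ip{w}{Z^r_c-\Theta_c}|\le L\|w\|$ fails with probability at most $2e^{-L^2/2}$. There are polynomially many of them, so all hold on an overwhelming event. In a pure cell, $\ip{w}{\Theta_c}$ is zero or has the sign of $g$, by Assumption \ref{A4} and $w\ge0$. This gives (a). Part (b) follows from the triangle inequality.
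\end{proof}

\begin{lemma}\label{lem:mart}
Let $\xi_i$ be conditionally $1$-sub-Gaussian martingale differences, and let $b_i$ be predictable with $\sum_i b_i^2\le N^2$. On an overwhelming event, simultaneously for all $t$,
\[
\Big|\sum_{i\le t}b_i\xi_i\Big|\le2L\Big(1+\sum_{i\le t}b_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $V>0$, apply the maximal inequality to the supermartingales $\exp(y\sum b_i\xi_i-\frac{y^2}{2}\sum b_i^2)$ with $y=\pm L/\sqrt V$. The probability that some $t$ has $\sum_{i\le t}b_i^2\le V$ and $|\sum_{i\le t}b_i\xi_i|>L\sqrt V$ is at most $2e^{-L^2/2}$. Take a union over $V=1,2,4,\ldots$ up to $2N^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}

We work on the event of Lemma \ref{lem:test} and assume $M\ge1$. By (W1), all $c\in U$ satisfy $|\Theta_{jc}|\le2L$ and $|Z^r_{jc}|\le3L$. The proof uses scalar and matrix potentials of the kind common in online learning \citep{LW,AK}.

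\medskip
\noindent\emph{Step 1: the agreement weights.} Let $Q=\sum_{c\in U}\theta_c^2$. We prove
\begin{equation}\label{eq:sparse}
Q\lesssim L^3\big(\sqrt M+M/s\big).
\end{equation}

Fix $i\in S$ and put $\phi(y)=\log(1+e^y/m)$. We have $0<\phi'<1$, $\phi''\le\phi'\le\phi$, and $\phi'(y+z)\le e^{|z|}\phi'(y)$. Therefore
\begin{equation}\label{eq:taylor}
\phi(y+z)\le\phi(y)+\phi'(y)z+2\phi(y)z^2\qquad\text{for }|z|\le1.
\end{equation}
For $\lambda\in\{2^{-1},\ldots,2^{-N}\}$, follow the potential $\Psi=\sum_j\phi(\lambda A_{ij})$ as the algorithm runs. Its initial value is at most $1$. Let $\Psi^*$ be the larger of $1$ and its maximum over time.

Put $b_c=\sum_j\phi'(\lambda A_{ij})Z^2_{jc}$, with $A$ evaluated just before cell $c$. The indicator of each level set $G_y=\{j:\phi'(\lambda A_{ij})>y\}$ belongs to (W2). Hence, for $c\in U$,
\[
|b_c|\le\int_0^1|\ip{\one_{G_y}}{Z^2_c}|\,dy\le3L\Big(\int_0^1|G_y|\,dy\Big)^{1/2}\le3L\sqrt{\Psi^*}.
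\]
If $9L^2\lambda\le1$, then \eqref{eq:taylor} shows that adding $c$ to $U$ increases $\Psi$ by at most
\[
\lambda\theta_cb_c+\lambda(Z^1_{ic}-\theta_c)b_c+162L^4\lambda^2\Psi^*.
\]

The coefficient $\ind(c\in U)b_c$ is determined by the earlier cells, $Z^0_c$ and $Z^2_c$, all of which are independent of $Z^1_{ic}$. So Lemma \ref{lem:mart} applies to the middle term, for all $N$ values of $\lambda$ at once. Summing the increments and using the Cauchy--Schwarz inequality gives
\[
\Psi^*\le1+3L\lambda\sqrt{MQ\Psi^*}+7L^2\lambda\sqrt{M\Psi^*}+162L^4\lambda^2M\Psi^*.
\]
Choose the largest admissible $\lambda$ not exceeding $\{M^{-1/2}\wedge(s/M)\}/(100L^2)$. The last two terms then total at most $\Psi^*/10$, and the second is at most $\Psi^*/4+9L^2\lambda^2MQ$. Consequently,
\begin{equation}\label{eq:psi}
\Psi^*\le2+18L^2\lambda^2MQ\le2+s\lambda Q/2.
\end{equation}

For $j\in S$, the final value of $A_{ij}$ satisfies
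\[
A_{ij}-Q=\sum_{c\in U}(Z^1_{ic}-\theta_c)Z^2_{jc}+\sum_{c\in U}\theta_c(Z^2_{jc}-\theta_c).
\]
By Lemma \ref{lem:mart}, each sum is at most $7L^2\sqrt M$ in absolute value. Since $\phi\ge0$ and $\phi(y)\ge y-L$, it follows that $\Psi^*\ge s(\lambda Q-2L)$. Comparison with \eqref{eq:psi} yields $Q\lesssim L/\lambda$, which is \eqref{eq:sparse}.

\medskip
\noindent\emph{Step 2: the spectral weights.} Let $z_1,\ldots,z_M$ be the vectors $Z^1_c$, $c\in U$, in the order visited. Let $H_t$ be the Gram matrix of the first $t$ of them, with zero diagonal. We prove by induction that
\begin{equation}\label{eq:eig}
\lambda_{\max}(H_t)\le R:=200L^4\big(M+\sqrt{mM}\big).
\end{equation}
Define a new $\lambda$ by $\lambda^{-2}=25L^2M(R+9L^2m)$, and set $F_t=\tr e^{\lambda H_t}$. Thus $H_1=0$ and $F_1=1$.

Suppose \eqref{eq:eig} holds up to time $t<M$, and write
\[
H_{t+1}=\begin{pmatrix}H_t&0\\0&0\end{pmatrix}+B,\qquad B=\begin{pmatrix}0&b\\b^\top&0\end{pmatrix},\qquad b_l=\ip{z_l}{z_{t+1}}.
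\]
For a member $v$ of the eigenbasis used in (W3), put $w=\sum_lv_lz_l$. Then
\[
\|w\|^2=v^\top H_tv+\sum_lv_l^2\|z_l\|^2\le R+9L^2m.
\]
Applying Lemma \ref{lem:test}(b) to the positive and negative parts of $w$ gives $|\ip vb|=|\ip{w}{z_{t+1}}|\le5L\|w\|$. Thus $\lambda^2\ip vb^2\le1/M$ for each $v$, and so $\lambda\|B\|=\lambda\|b\|\le1$.

The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ and the bound $e^{\lambda B}\preceq I+\lambda B+\lambda^2B^2$ now give
\[
F_{t+1}\le F_t+1+\lambda^2b^\top e^{\lambda H_t}b+\lambda^2\|b\|^2\le(1+1/M)F_t+2.
\]
The term linear in $B$ vanishes because $B$ has zero diagonal blocks. Iterating, $F_{t+1}\le2eM$. Hence $\lambda_{\max}(H_{t+1})\le2L/\lambda\le R$, which proves \eqref{eq:eig}.

\medskip
\noindent\emph{Step 3: signal forces a large eigenvalue.} For a fixed unit vector $a$ indexed by active cells, write $Za=\sum_ca_cZ^1_c$ and $\Theta a=\sum_ca_c\Theta_c$. Let $V_c=\ev\|Z^1_c-\Theta_c\|^2$. The coordinates of $Za-\Theta a$ are independent and $1$-sub-Gaussian, with total variance $\sum_ca_c^2V_c$. Apply Bernstein's inequality to their squares and the sub-Gaussian tail bound to the cross term. With probability at least $1-4e^{-y}$,
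\begin{equation}\label{eq:bern}
\Big|\|Za\|^2-\|\Theta a\|^2-\sum_ca_c^2V_c\Big|\le\tfrac12\|\Theta a\|^2+C(y+\sqrt{my}).
\end{equation}
Use this for every coordinate vector, with $y=L^2$. Use it also for the normalized restriction of $(\theta_c)$ to every nonempty set $J$ of active pure cells, with $y=|J|L^2$. There are at most $n^l$ sets of size $l$, so all these bounds hold on an overwhelming event.

Now take $J$ to be the pure cells in $U$, which we may assume nonempty. Let $a$ be the corresponding unit vector and $Q_J=\sum_{c\in J}\theta_c^2$. For $c\in J$, the entries of $\Theta_c$ have a common sign. Thus (W1) gives
\[
\|\Theta_c\|^2\le\max_j|\Theta_{jc}|\cdot|\ip{\one}{\Theta_c}|\le4L^2\sqrt m,
\]
and \eqref{eq:bern} gives $\|Z^1_c\|^2\le V_c+CL^2\sqrt m$. The rows in $S$ show that $\|\Theta a\|^2\ge sQ_J$. Therefore
\[
R\ge a^\top H_Ma=\|Za\|^2-\sum_ca_c^2\|Z^1_c\|^2\ge sQ_J/2-CL^2\big(M+\sqrt{mM}\big).
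\]
So $Q_J\lesssim L^4(M+\sqrt{mM})/s$. This proves the lemma for $s>\sqrt m$, and \eqref{eq:sparse} proves it for $s\le\sqrt m$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

There are $O(L)$ grids, so we may assume that Lemmas \ref{lem:energy} and \ref{lem:test} hold for all of them. The excluded event contributes $o(1/N)$ to the regret, which is negligible because $\delta_{\rm P}^{1+\alpha}\ge1/N$.

Put $\delta=L^3\delta_{\rm P}$, which tends to zero. Let $h$ be the largest dyadic number with $C_\beta(\sqrt d\,h)^\beta\le\delta/2$. Since $\delta_{\rm P}\ge n^{-\beta/d}$, we have $nh^d\gtrsim L^3$, so the algorithm uses the grids of side $h$.

Call a cell of side at most $h$ \emph{clear} if it contains a point of $\Omega$ with $|g|\ge\delta$. A clear cell is pure. Moreover, $t_c=\inf_{c\cap\Omega}|g|$ satisfies $t_c\ge\delta/2$ and $\sup_{c\cap\Omega}|g|\le2t_c$. By Lemma \ref{lem:test}(a), a point $x\in\Omega$ with $|g(x)|\ge\delta$ is classified correctly whenever some cell of side $h$ containing it is labeled.

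One of the $2^d$ grids of side $h$ has a cell containing the open ball $B(x,h/4)$. This cell has probability $\gtrsim h^d$ under every $P_j$. By Chernoff's bound, all such cells are active on an overwhelming event. Using Assumption \ref{A3} on $\{|g|<\delta\}$, the regret given the data is therefore at most
\begin{equation}\label{eq:regret}
C\delta^{1+\alpha}+Ch^d\sum_{\text{grids of side }h}\ \sum_{c\in U,\ c\text{ clear}}t_c.
\end{equation}

Fix one of these grids and put $\mu^2=k\delta^2/4\asymp n\delta^{2+d/\beta}/L$. Every clear active cell has $\theta_c^2\ge kt_c^2\ge\mu^2$.

Suppose first that $\rho>1$ and $\delta_1\le\delta_2$. Then $\rho^2\mu^2\gtrsim L^8$. Every clear active cell has $|\ip{\one}{\Theta_c}|/\sqrt m\ge\rho\mu>2L$, so it is labeled. The sum in \eqref{eq:regret} is empty.

In the remaining cases $\delta_{\rm P}=\delta_0\vee\delta_2$, because $\alpha\beta\le d$ implies $\delta_2\le\delta_1$ when $\rho=1$. In each active cell that is not clear, choose a point of $\Omega$. The balls of radius $h$ around these points have bounded overlap and probability $\gtrsim h^d$, and $|g|<2\delta$ on their intersections with $\Omega$. By Assumption \ref{A3}, there are at most $K_0=C\delta^\alpha h^{-d}$ such cells. The choice of $\delta$ gives
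\[
s\mu^2\gtrsim L^8,\qquad \rho^2\mu^4K_0\asymp\rho^2n^2\delta^{4+\alpha+d/\beta}/L^2\gtrsim L^{13}.
\]

Let $Q$ be the sum of $\theta_c^2$ over clear cells in $U$. Then $M\le K_0+Q/\mu^2$, while Lemma \ref{lem:energy} gives $Q/\mu^2=o(M+\sqrt{MK_0})$. Together these imply $Q/\mu^2\le K_0$. Finally,
\[
h^d\sum_{c\in U,\ c\text{ clear}}t_c\le\frac{2h^dQ}{k\delta}\lesssim h^d\delta K_0\lesssim\delta^{1+\alpha}.
\]
Substitution in \eqref{eq:regret} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}

Suppose such an algorithm exists. We construct a test that contradicts Conjecture \ref{conj}. Steps 1--4 prove part (a), and Step 5 proves part (b). Here ``with high probability'' means with probability tending to one. We use the fact that the total variation distance between $N(y,I)$ and $N(y',I)$ is at most $\|y-y'\|$.

Put $p=2s/m$. Condition \eqref{eq:hard} gives
\begin{equation}\label{eq:p}
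s\ge n^\tau,\qquad p\sqrt m\le2\rho,\qquad p\le2\rho^2\mu^2=o(1),\qquad p\mu^2K\le2n^{-\tau}.
\end{equation}
For $a\in(0,1)^m$, $a'\in\mathbb R^m$ and $v\in(0,1]$, let $\mcE(a,a',v)$ be the following law of a triple $(u,\sigma,Z)$:
\[
u_j\sim{\rm Bernoulli}(a_j),\qquad \sigma\sim N(0,vI_K),\qquad Z=\mu(u-a')\sigma^\top+\Xi,
\]
where the $u_j$, $\sigma$ and $\Xi$ are independent. Under $\mcE(p\one,0,1)$, the vector $u$ has at least $s$ ones with high probability, so the algorithm succeeds with high probability. We first show how to produce this law from a centered one, in which $a'=a$.

\medskip
\noindent\emph{Step 1: one round of centering.} Suppose $\max_ja_j\le2p$, and write $a-a'=re$ with $r\ge0$ and $\|e\|=1$. Draw $u,\sigma,\Xi$ as above and an independent $\xi\sim N(0,I_K)$. Set
\begin{equation}\label{eq:Zstar}
V=\mu r\sigma+\xi,\qquad Z_1=\mu(u-a)\sigma^\top+\Xi,\qquad Z^*=eV^\top+(I-ee^\top)Z_1.
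\end{equation}
Given $(u,\sigma)$, the matrix $Z^*$ is Gaussian with identity covariance and mean
\[
\mu(u-a')\sigma^\top-\mu\ip{e}{u-a}\,e\sigma^\top.
\]
Hence the total variation distance between the law of $(u,\sigma,Z^*)$ and $\mcE(a,a',v)$ is at most
\[
\mu\,\ev\big(|\ip{e}{u-a}|\,\|\sigma\|\big)\le\mu\sqrt{2pK}=o(1).
\]

Next, define
\[
f=V/\|V\|,\qquad \omega=\ip{\sigma}{f},\qquad R=Z_1f=\mu\omega(u-a)+\Xi f.
\]
Given $V$, we have $\sigma\sim N(\mu r\widetilde vV,\widetilde vI)$, where $\widetilde v=v/(1+\mu^2r^2v)$. This mean is parallel to $f$. Thus, given $V$, the five objects
\[
u,\qquad \omega,\qquad \Xi f,\qquad (I-ff^\top)\sigma,\qquad \Xi(I-ff^\top)
\]
are independent, and the last two are centered Gaussian. Conditioning further on $(\omega,R)$ leaves the last two unchanged and independent of $u$. It makes the $u_j$ independent Bernoulli variables with means $\widetilde a_j$ given by
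\begin{equation}\label{eq:tilt}
\log\frac{\widetilde a_j}{1-\widetilde a_j}=\log\frac{a_j}{1-a_j}+\mu\omega(R_j+\mu\omega a_j)-\frac{\mu^2\omega^2}{2}.
\end{equation}

We can therefore generate $(u,\sigma,Z^*)$ in a different order, with exactly the same law. First sample $(V,\omega,R)$ from its marginal distribution, using a dummy copy of $(u,\sigma,\Xi,\xi)$. Then obtain $(u,\widetilde\sigma,\widetilde Z)$ from $\mcE(\widetilde a,a,\widetilde v)$, put
\[
\sigma=\omega f+(I-ff^\top)\widetilde\sigma,\qquad Z_1=Rf^\top+\widetilde Z(I-ff^\top),
\]
and compute $Z^*$ by the last formula in \eqref{eq:Zstar}. The map from $\widetilde Z$ to $Z^*$ takes polynomial time and uses neither $u$ nor $\widetilde\sigma$.

\medskip
\noindent\emph{Step 2: iteration.} Measure the lack of centering by $x=\mu\sqrt K\,\|a-a'\|$. Suppose $x\le\bar x:=2\rho\mu\sqrt K+1$, which holds for $\mcE(p\one,0,1)$ by \eqref{eq:p}. By \eqref{eq:hard}, $\bar x=o(\sqrt K)$, so $\mu r=o(1)$. With high probability,
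\[
\|V\|\le2\sqrt K,\qquad |\omega|\le2x+L,\qquad \mu|\omega|\lesssim Ln^{-\tau/2},\qquad \max_j|R_j|\le2L.
\]
The third bound uses $\rho\mu^2\sqrt K\le n^{-\tau/2}$ and $\mu\le n^{-\tau/2}$. By \eqref{eq:tilt}, $|\widetilde a_j-a_j|\lesssim a_jL\mu|\omega|=o(a_j)$ uniformly in $j$. The new value of $x$ thus satisfies
\[
\widetilde x=\mu\sqrt K\,\|\widetilde a-a\|\le CL\rho\mu^2\sqrt K\,(x+L)\le n^{-\tau/3}(x+1).
\]
Also, $\|\sigma-\widetilde\sigma\|=|\omega-\ip{f}{\widetilde\sigma}|\le2\bar x+2L=o(\sqrt K)$ with high probability.

Starting from $(p\one,0,1)$, the conditions $\max_ja_j\le2p$ and $x\le\bar x$ therefore persist for any fixed number of rounds. Since $\bar x$ is at most a power of $n$, a fixed number of rounds gives $x=o(1)$. At that point $\mcE(a,a',v)$ is within total variation distance $x$ of $\mcE(a,a,v)$.

Composing the rounds, we can sample in polynomial time a pair $(a,v)$ and an affine map $\mathcal T$ with the following properties. With high probability, $\max_ja_j\le2p$. If $(u,\bar\sigma,\bar Z)$ has law $\mcE(a,a,v)$ given everything sampled so far, then there is a vector $\sigma$ such that
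\begin{equation}\label{eq:center}
(u,\sigma,\mathcal T\bar Z)\text{ is within total variation }o(1)\text{ of }\mcE(p\one,0,1),
\end{equation}
and $\|\sigma-\bar\sigma\|=o(\sqrt K)$ with high probability.

\medskip
\noindent\emph{Step 3: generating the centered law.} Put
\[
\kappa=\lfloor s\wedge\sqrt m\rfloor,\qquad D=\lceil\kappa n^{\tau/10}\rceil,\qquad \kappa_2=\lceil\sqrt K\,n^{-\tau/10}\rceil.
\]
Take an instance of Conjecture \ref{conj} with $\kappa+1$ blocks of $D$ rows, and with $K$ columns of which $\kappa_2$ are planted. These parameters satisfy the conditions of the conjecture. Set the last block aside. From now on, $T_1$ denotes the planted rows in the first $\kappa$ blocks.

Following \citet{MW}, replace each $+1$ in those blocks by a draw from $N(1/L,1)$. Replace each $-1$ by a draw from the density proportional to $[2\varphi(y)-\varphi(y-1/L)]_+$, where $\varphi$ is the standard normal density. This can be done by rejection sampling. The discarded negative part has mass at most $e^{-L^2/8}$, so a uniform sign becomes $N(0,1)$ up to a total variation error of this order. Under $H_1$, up to total variation $o(1)$, the resulting matrix is
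\[
G=L^{-1}\one_{T_1}\one_{T_2}^\top+\text{standard Gaussian noise}.
\]

Divide the machines into $\kappa$ groups of size at most $2m/\kappa$, one for each block. Form an $m\times\kappa D$ matrix $\Gamma$ as follows. If row $l$ of $G$ lies in the block assigned to machine $j$, let $\Gamma_{jl}+a_j$ be an independent Bernoulli$(a_j)$ variable. Otherwise let $\Gamma_{jl}=0$. The sum of the variances in any row or column is at most $2p\{D\vee(2m/\kappa)\}\lesssim\rho n^{\tau/10}$. By the matrix Bernstein inequality \citep{Tr}, $\|\Gamma\|^2\le L^4\rho n^{\tau/10}$ with high probability.

Let $W$ be an independent $K\times K$ standard Gaussian matrix. With high probability, $\|W\|\le3\sqrt K$. Since $T_1$ has one row in each block,
\[
\Gamma\one_{T_1}=u-a,\qquad \bar\sigma:=\sqrt{v/\kappa_2}\;W^\top\one_{T_2}\sim N(0,vI_K),
\]
where the $u_j$ are independent Bernoulli$(a_j)$ variables, independent of $\bar\sigma$.

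Given $\Gamma$, $W$, $T_1$ and $T_2$, the matrix $\mu L\sqrt{v/\kappa_2}\;\Gamma GW$ is Gaussian with mean $\mu(u-a)\bar\sigma^\top$. Its covariance is a known function of $\Gamma$ and $W$. With high probability, the norm of this covariance is at most
\[
\frac{\mu^2L^2}{\kappa_2}\|\Gamma\|^2\|W\|^2\le9L^6n^{\tau/5}\rho\mu^2\sqrt K\le9L^6n^{-3\tau/10}<1.
\]
Add independent Gaussian noise to raise the covariance to the identity, and call the result $\bar Z$. If this is impossible, stop and accept $H_0$. Under $H_1$, the triple $(u,\bar\sigma,\bar Z)$ is within total variation $o(1)$ of $\mcE(a,a,v)$.

\medskip
\noindent\emph{Step 4: the test.} Run the algorithm on $\mathcal T\bar Z$ to obtain $\widehat\sigma$, and set $y=W\widehat\sigma/\|W\widehat\sigma\|$. Reject $H_0$ if some row of the reserved block has inner product with $y$ greater than $L$.

Under $H_0$, those rows are independent of $y$. The rejection probability is at most $De^{-L^2/2}=o(1)$.

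Under $H_1$, \eqref{eq:center} and the bound on $\|\sigma-\bar\sigma\|$ give $\ip{\widehat\sigma}{\bar\sigma}\ge K/3$ with high probability. Since $v\le1$ and $\|W\widehat\sigma\|\le3K$, this implies
\[
\ip{\one_{T_2}}{y}\ge\sqrt{\kappa_2}/9>2L.
\]
The planted row of the reserved block equals $+1$ on $T_2$, and its other entries are uniform signs independent of $y$. By Hoeffding's inequality, the test rejects with high probability. This proves (a).

\medskip
\noindent\emph{Step 5: part (b).} No centering is needed here, and we exchange the two sides of the conjecture. Take $2m$ rows, of which $4s=o(\sqrt m)$ are planted. Take the columns in $\kappa=\lfloor\sqrt K\rfloor$ blocks of size $D=\lceil\kappa n^{\tau/10}\rceil$, with one planted column in each. Again write $T_2$ for the planted columns.

Reserve $m$ rows and convert the others into $G$ as in Step 3. With high probability, both halves contain at least $s$ planted rows. Let $u$ indicate the planted rows of $G$.

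Divide the $K$ coordinates into $\kappa$ groups of size at most $2K/\kappa$. Let $W$ be the corresponding $\kappa D\times K$ block diagonal matrix, with independent uniform signs in its blocks. Then $\sigma=W^\top\one_{T_2}$ is uniform on $\{\pm1\}^K$, and $\|W\|^2\le L^2D$ with high probability. The matrix $\mu LGW$ has conditional mean $\mu u\sigma^\top$ and a covariance of norm at most $\mu^2L^4D=o(1)$. Complete its covariance to the identity, run the algorithm, and apply the test of Step 4 to the reserved rows. Under $H_1$, with high probability,
\[
\ip{\one_{T_2}}{y}=\frac{\ip{\sigma}{\widehat\sigma}}{\|W\widehat\sigma\|}\ge\frac{\sqrt{K/D}}{2L}>2L.
\]
Both error probabilities tend to zero as before. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that a classifier satisfies the stated bound for some $\epsilon>0$. Let $t=n^{-\epsilon'}\delta_{\rm P}$, where $0<\epsilon'<\epsilon/(1+\alpha)$. Its regret is then $o(t^{1+\alpha}/L)$, uniformly over the model.

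\medskip
\noindent\emph{The distributions.} Put $h=(Lt)^{1/\beta}$ and $q=\lfloor(t^\alpha/L)^{1/d}/(4h)\rfloor$, and let $K=q^d$. Since $\alpha\beta<d$, $K$ grows polynomially in $n$, and $Kh^d\asymp t^\alpha/L$. Divide $[0,qh]^d$ into $K$ cubes of side $h$. Call the concentric cube of side $h/2$ in each one its \emph{core}. Let $\Omega$ be the union of the cores and
\[
\Omega_0=\{x\in[0,1]^d:\|x\|_\infty\ge2qh\}.
\]
For $\sigma\in\mathbb R^K$, let $P_\sigma$ have the uniform marginal on $\Omega$, with
\[
g(x)=\|x\|_\infty^\beta\ \text{ on }\Omega_0,\qquad g(x)=2\Phi(t\sigma_c)-1\ \text{ on core }c,
\]
where $\Phi$ is the standard normal distribution function.

Call $\sigma$ \emph{regular} if $\max_c|\sigma_c|\le L$, $\sum_c|\sigma_c|\ge3K/4$, and
\[
\#\{c:|\sigma_c|\le y\}\le LKy^\alpha\qquad\text{for all }y>0.
\]
Every sign vector is regular. If $\alpha\le1$, a standard Gaussian vector is regular with high probability. For the last condition, use $\pr(|\sigma_c|\le y)\le1\wedge y\le y^\alpha$ and the theorem of \citet{Da}: an empirical distribution function exceeds $L$ times its continuous population counterpart somewhere with probability at most $1/L$.

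We check Assumptions \ref{A1}--\ref{A3} for regular $\sigma$.
\begin{itemize}
\item We have $\vol(\Omega)\ge1/2$. A ball centered in a core has a fixed fraction of its volume in the cores if its radius is at most $Cqh$, and in $\Omega_0$ if its radius is between $Cqh$ and $1$. Each point of $\Omega_0$ lies in a box contained in $\Omega_0$ whose sides are at least $1/2$. This gives Assumption \ref{A1}.
\item On core $c$, $t|\sigma_c|/2\le|g|\le h^\beta$. Distinct cores are at least $h/2$ apart. A point $x\in\Omega_0$ is at distance at least $\|x\|_\infty/2\ge h$ from every core. This gives Assumption \ref{A2}.
\item For $0<y\le1$, we have $\pr(|g|<y)\le2y^{d/\beta}+h^dLK(2y/t)^\alpha$, and the last term is at most $4^{-d}(2y)^\alpha$. If $\alpha\le1$, this gives Assumption \ref{A3}. For a sign vector and any $\alpha$, $|g|$ is constant on the cores, and is at least $t/2$. Their total probability is $O(t^\alpha/L)\le(t/2)^\alpha$, so Assumption \ref{A3} holds with $C_\alpha=3$ in that case too.
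\end{itemize}
Each unreliable machine will use $P_0$, the distribution with $\sigma=0$. Assumption \ref{A4} then holds as well.

\medskip
\noindent\emph{Case 1: $\delta_{\rm P}\asymp\delta_0$.} Fix $S$ and let $\sigma$ range over $\{\pm1\}^K$. Changing one sign changes the law of the data by a Kullback--Leibler divergence of $O(snh^dt^2)=o(1)$. Assouad's lemma gives a worst-case regret $\gtrsim Kh^dt\asymp t^{1+\alpha}/L$. This is a contradiction, and it does not use the conjecture.

\medskip
\noindent\emph{Case 2: $\delta_{\rm P}/\delta_0$ is of the order of a positive power of $n$.} All scales in \eqref{eq:rates} are of the order of powers of $n$, so this is the only other case. Choose $\epsilon'$ so small that $t/\delta_0$ still grows polynomially. Put $n_0=\lceil4nh^d\rceil$ and $\mu=t\sqrt{n_0}$. Up to logarithmic factors,
\[
\mu^2=nt^{2+d/\beta},\qquad K=t^{\alpha-d/\beta}.
\]
Now $t$ is polynomially larger than $\delta_0$ and polynomially smaller than both $\delta_1$ and $\delta_2$. Hence \eqref{eq:hard} holds for some $\tau>0$. Also, $n_0$ grows polynomially because $\delta_0\ge n^{-\beta/d}$.

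Take $Z$ as in Lemma \ref{lem:gauss}, using part (a) if $\alpha\le1$ and part (b) otherwise. Draw $n$ uniform points of $\Omega$ for each machine, and label those in $\Omega_0$ according to the known $g$. With high probability, no machine has more than $n_0$ points in any core. For machine $j$ and core $c$, draw independent standard normal variables $\xi_1,\ldots,\xi_{n_0}$ with average $\bar\xi$, and form
\[
Z_{jc}/\sqrt{n_0}+\xi_i-\bar\xi,\qquad i=1,\ldots,n_0.
\]
Given $(u,\sigma)$, these are independent $N(tu_j\sigma_c,1)$ variables. Label the $i$th point in the core by the indicator that the $i$th variable is positive. Up to total variation $o(1)$, machine $j$ then holds a sample from $P_\sigma$ if $u_j=1$ and from $P_0$ otherwise, independently across machines.

Train the classifier on these data. Draw a fresh uniform point $x_c$ in each core and put $\widehat\sigma_c=2\widehat f(x_c)-1$. For regular $\sigma$ and data from the exact model,
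\[
h^dt\;\ev\sum_c|\sigma_c|\,\ind(\widehat\sigma_c\sigma_c<0)\lesssim\mcR(\widehat f)=o(Kh^dt).
\]
By Markov's inequality, the sum is at most $K/8$ with high probability. It follows that $\ip{\widehat\sigma}{\sigma}\ge3K/4-K/4=K/2$ with high probability, uniformly over $u$ with at least $s$ ones. This contradicts Lemma \ref{lem:gauss}. \qed

\subsection{Proof of Theorem \ref{thm:exh}}

Keep (W1), and replace (W2) and (W3) by a weighted vote of all nonempty subsets $G$ of machines, in the manner of \citet{LW}. Put $z_{G,c}=|G|^{-1/2}\sum_{j\in G}Z^0_{jc}$. Give $G$ the weight $(2m)^{-|G|}2^{\nu(G)}$, where $\nu(G)$ counts the earlier undecided cells $c'$ with $|z_{G,c'}|>L$.

If (W1) does not label $c$, give it label $1$ when the subsets with $z_{G,c}>L$ carry at least a fraction $1/N$ of the total weight. Failing that, give it label $0$ when the subsets with $z_{G,c}<-L$ do. Otherwise add it to $U$.

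In a pure cell, the expected fraction of weight that is significant in the wrong direction is at most $e^{-L^2/2}$. By Markov's inequality, Lemma \ref{lem:test}(a) remains true. Hence \eqref{eq:regret} holds with $\delta=L^3\delta_{\rm E}$. If $\rho>1$ and $\delta_1\le\delta_3$, then (W1) labels every clear active cell, as before. Otherwise $\delta_{\rm E}=\delta_0\vee\delta_3$, which we now assume.

The total weight starts below $e^{1/2}$ and grows by a factor of at most $1+2/N$ at each undecided cell. It therefore stays below $e^3$, which implies $\nu(G)\lesssim L|G|$ for every $G$.

Fix subsets $G_r\subset S$ of each size $r\le s$. On an overwhelming event, $|z_{G_r,c}-\sqrt r\,\theta_c|\le L$ for all $r$ and $c$. For $t\ge\delta/2$, consider the undecided clear cells with $t_c\ge t$. If $kt^2>4L^2$, there are none, by (W1). Otherwise take $r=\lceil9L^2/(kt^2)\rceil$, which is at most $s$ because $\delta\ge L^3\delta_0$. Each such cell is counted by $\nu(G_r)$, so there are $O(L^3/(kt^2))$ of them.

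Summing over $t=\delta/2,\delta,2\delta,\ldots$, the second term of \eqref{eq:regret} is at most
\[
\frac{Ch^dL^3}{k\delta}\lesssim\frac{L^4}{n\delta}\lesssim\delta^{1+\alpha},
\]
where the last step uses $\delta\ge L^3\delta_3$. \qed

\end{document}
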